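# The Distortion-Perception Tradeoff When Perception Is Measured on Patches

Claude

*Autonomous unpublished manuscript*

## Abstract

For the mean squared error (MSE) distortion and the Wasserstein-2 perception index, the distortion-perception (DP) function is a parabola and its optimal estimators are known. In practice, however, the index is evaluated on small patches. We ask: *what are the optimal estimators when perception is measured on $k\times k$ patches?* For stationary sources, the optimal distortion converges to the parabola as $k$ grows, but the optimal estimators are of a different kind. Under a local non-degeneracy condition, each is determined, in any region, by the minimum MSE estimate and by its own values on a frame around the region. Its diversity therefore scales at most like the perimeter. In Gaussian super-resolution with an ideal low-pass filter, the tradeoff is exactly reversed. For every $k$, every patch-optimal estimator has the *worst* whole-image perception index that its distortion allows, and is no closer to the source than the blurry estimate. In one dimension, the detail it adds is a comb of pure sinusoids with asymptotic spacing $2\pi/k$.

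## 1 Introduction

Image restoration methods are judged by their error and by how natural their outputs look, and these criteria conflict [1]. Freirich, Michaeli and Meir [2] determined the tradeoff for the MSE and the Wasserstein-2 distance. The least distortion at perception index $P$ is $D^*+(P^*-P)_+^2$, where $D^*$ and $P^*$ are the distortion and index of $X^*=\mathbb E[X|Y]$. It is attained by interpolating between $X^*$ and its optimal transport to the source. This estimator is deterministic when $X^*$ has a density. In Gaussian super-resolution $X^*$ has none, and noise fills in the missing directions.

That index compares distributions of whole images, and is rarely the one that is computed. The experiments in [2] treat images as stationary and compare $9\times9$ patches. Patch statistics are also what is optimized by patch discriminators [3, 4] and by Wasserstein patch priors [5]. Since overlapping patches must agree, the theory cannot be applied to each patch separately. To our knowledge, the optimal estimators for a patch-based index have not been studied.

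We make four contributions. *(i)* The patch DP function converges to the parabola, although for finite $k$ it generally does not attain the parabolic lower bound (Theorem 1). *(ii)* Without Gaussian assumptions, optimal estimators are determined by $X^*$ and their boundary values (Theorem 2). *(iii)* In Gaussian super-resolution they stay far from the source, however large the patches are (Theorems 3 and 4). *(iv)* In one dimension we find the asymptotic spacing of the spectral lines they add. We also show that patches four times larger already reveal the failure (Theorem 5 and Corollary 1). All proofs are in Appendix B.

These results bear on two practical observations. Conditional generators trained with a patch discriminator and a reconstruction loss tend to ignore their noise input [3]. Generated images also show periodic artifacts, usually attributed to upsampling layers [6]. We show that both effects can be properties of the exact optimum, with no network involved.

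The closest mathematical work is on spectral estimation. Hellinger approximation of a prior spectrum under covariance constraints was solved in [7] and related to optimal transport in [8]. Singular measures on the zero set of a dual polynomial appear in multidimensional covariance extension [9, 10]. At $P=0$, the form of the solution in Theorem 3 is the one found in that literature, which focuses on priors that are positive almost everywhere. Restoration leads instead to priors that are rank-deficient or vanish on a band, and our Gaussian conclusions concern this case. Optimal stationary couplings with fully prescribed marginals are studied in [11, 12]. Here only the law of one window is constrained.

## 2 Problem setting and preliminaries

### 2.1 The tradeoff for stationary sources

Let $(X_t,Y_t)_{t\in\mathbb Z^d}$ be stationary, with $X_t\in\mathbb R^c$ square integrable. Images correspond to $d=2$. An *estimator* is a square-integrable field $\hat X$ such that $(X,Y,\hat X)$ is stationary and $\hat X$ is independent of $X$ given $Y$. Put $X^*_t=\mathbb E[X_t|Y]$ and $D^*=\mathbb E|X_0-X^*_0|^2$. As in [2],
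$$\mathbb E|X_0-\hat X_0|^2=D^*+\mathbb E|\hat X_0-X^*_0|^2 .$$
Every stationary coupling of $X^*$ with a square-integrable field $Z$ is realized by an estimator, which draws $Z$ given $X^*$.

Let $B=\{0,\dots,k-1\}^d$, and write $Z_\Lambda=(Z_t)_{t\in\Lambda}$. The *patch index* and the *whole-image index* of a stationary field $Z$ are
$$\rho_k(Z)=k^{-d/2}\,W_2(p_{X_B},p_{Z_B}),\qquad \rho_\infty(Z)=\min\big(\mathbb E|X'_0-Z'_0|^2\big)^{1/2}.$$
The minimum is over stationary couplings $(X',Z')$ of the laws of $X$ and $Z$ [11]. We have $\rho_k\le\rho_\infty$ and $\rho_k\to\rho_\infty$ (Appendix A). For $k\le\infty$, define $P_k^*=\rho_k(X^*)$ and
$$D_k(P)=\min\big\{\mathbb E|X_0-\hat X_0|^2:\ \rho_k(\hat X)\le P\big\}. \tag{1}$$
We write $P^*=P^*_\infty$. For finite $k$, a minimizer of (1) is called *patch-optimal*.

Since $(X,\hat X)$ is itself a stationary coupling, every estimator satisfies
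$$\rho_\infty(\hat X)^2\le \mathbb E|X_0-\hat X_0|^2. \tag{2}$$

### 2.2 Spectra and the Gelbrich distance

The Gelbrich distance between two distributions is the $W_2$ distance between Gaussians with the same means and covariances. It is a lower bound on $W_2$, and its square is convex in each covariance.

Integrals over frequencies use normalized Lebesgue measure on the torus. A *$k$-filter* is a family of real $c\times c$ matrices $(Q_t)_{t\in B-B}$ with $Q_{-t}=Q_t^T$. It acts by convolution, and its response $Q(\omega)=\sum_tQ_te^{-it\cdot\omega}$ is Hermitian.

If $Z,Z'$ are jointly stationary zero-mean scalar fields with spectral measures $\nu,\nu'$, then
$$\mathbb E|Z_0-Z'_0|^2\ge\int\big(\sqrt{d\nu}-\sqrt{d\nu'}\big)^2, \tag{3}$$
because their $2\times2$ spectral measure is positive semidefinite.

## 3 Main results

### 3.1 The patch-based tradeoff

The optimal distortion behaves as one would expect.

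**Theorem 1 (The patch DP function).** *For every $k<\infty$ and $P\ge0$,*
$$D^*+(P_k^*-P)_+^2\ \le\ D_k(P)\ \le\ D_\infty(P)=D^*+(P^*-P)_+^2 .$$
*In particular $D_k\to D_\infty$. Suppose that the finite-dimensional marginals of $X^*$ have positive densities. Then the first inequality is strict for all $P<P_k^*$, unless there is a map $g:\mathbb R^c\to\mathbb R^c$ such that $(g(X^*_t))_{t\in B}$ has the law of $X_B$.*

Thus the parabola computed from patch statistics can be attained only if a pixelwise change of intensities makes the patches of $X^*$ perfectly natural.

### 3.2 Optimal estimators

We call $X^*$ *locally non-degenerate* if $X^*_\Lambda$ has a density for every finite $\Lambda$. This is much weaker than non-degeneracy of the whole image. For example, a band-limited Gaussian field with a nonzero spectral density has this property, since a nonzero trigonometric polynomial vanishes only on a null set.

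The *frame* $\partial\Lambda$ is the set of sites outside $\Lambda$ within $\ell^\infty$ distance $k-1$ of $\Lambda$.

**Theorem 2 (Optimal estimators are determined by their frames).** *Let $X^*$ be locally non-degenerate, let $P>0$, and let $\hat X$ be any patch-optimal estimator.*

*(a) There are $\lambda\ge0$ and a stationary family of patches $V_t$, each distributed as $X_B$ and placed on $t+B$, such that $\hat X=(X^*+\lambda\bar V)/(1+\lambda)$. Here $\bar V_s$ is the average of the $k^d$ patch values covering the site $s$.*

*(b) For every finite $\Lambda$, there is a measurable function $F_\Lambda$ with*
$$\hat X_\Lambda=F_\Lambda(X^*_\Lambda,\hat X_{\partial\Lambda})\quad\text{a.s.}$$

*(c) Almost surely, the conditional law of $\hat X_\Lambda$ given $Y$ is carried by a set of Hausdorff dimension at most $c|\partial\Lambda|$.*

*Conclusion (b) also holds for any estimator with values in a finite alphabet $\mathcal A$ that has the least MSE among estimators with its patch law. In that case $H(\hat X_\Lambda|Y)\le|\partial\Lambda|\log|\mathcal A|$.*

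Part (a) is the counterpart of the interpolation formula of [2]. The natural image is replaced by an average of overlapping natural patches, as in the gradient formula of [5].

**Randomness.** An $n\times n$ block has $cn^2$ coordinates, but its restorations from a given input have at most $4c(k-1)(n+k-1)$ degrees of freedom. The statement on finite alphabets covers quantized outputs under *any* criterion that depends only on the patch law, including perfect patch perception. Such restorations have zero conditional entropy per pixel.

### 3.3 The Gaussian setting

Now let $(X,Y)$ be jointly Gaussian with zero mean, and let $X$ have a spectral density $S\succ0$ a.e. Then $X^*$ has a spectral density $S_*\preceq S$. Denote the rank of $S_*(\omega)$ by $r(\omega)$, and the eigenvalues of $S(\omega)$ by $\lambda_1(\omega)\ge\dots\ge\lambda_c(\omega)$.

**Theorem 3 (Optimal estimators in the Gaussian case).** *Let $X^*$ be locally non-degenerate. For every $k<\infty$ and $P\ge0$ there is a $k$-filter $Q$, with $Q(\omega)\succeq0$ and $\det Q\not\equiv0$, such that every patch-optimal estimator satisfies $Q*\hat X=X^*$. Consequently*
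$$\hat X=Q^{-1}*X^*+W, \tag{4}$$
*where the spectrum of $W$ lies in the null set $\{\det Q=0\}$, and*
$$\rho_\infty(\hat X)^2\ \ge\ \mathbb E|W_0|^2+\int\sum_{j>r(\omega)}\lambda_j(\omega). \tag{5}$$
*Moreover, $D_k(0)=2\,\mathbb E|X_0|^2-\min_Q\int\mathrm{Tr}\{QS+Q^{-1}S_*\}$, where $Q$ ranges over $k$-filters with $Q(\omega)\succeq0$ and $\det Q\not\equiv0$.*

The last term of (5) depends on neither $k$ nor $P$.

**Bicubic super-resolution.** Take an image with the power-law spectrum $(4-2\cos\omega_1-2\cos\omega_2)^{-\alpha/2}$, where $0<\alpha<2$. Blur it with any nonzero finite kernel and subsample it by $m\ge2$. Regard each $m\times m$ block as one site, so that patches have stride $m$, $c=m^2$ and $r=1$. Then $X^*$ is locally non-degenerate (Appendix B.3), and the bound (5) is positive.

For an ideal anti-aliasing filter we can compute $\rho_\infty(\hat X)$ exactly. Let $c=1$. Let the passband $\Omega$ be a closed symmetric set of positive measure with nonempty complement $\Gamma$, and let $Y$ be the part of $X$ with frequencies in $\Omega$. Then $X^*=Y$, and (2) and (3) give $(P^*)^2=D^*=\int_\Gamma S$.

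**Theorem 4 (Reversal of the tradeoff).** *In this setting, for every $k<\infty$ and $P\ge0$, every patch-optimal estimator satisfies*
$$\rho_\infty(\hat X)^2=D_k(P).$$
*In particular, $\rho_\infty(\hat X)>\rho_\infty(X^*)$ whenever $P<P_k^*$. As $k\to\infty$ with $P$ fixed, $\mathbb EW_0^2\to(P^*-P)_+^2$ and $\mathbb E|\hat X_0-X^*_0-W_0|^2\to0$.*

Patch-optimal estimators therefore attain equality in (2). Tightening the patch constraint increases both the distortion and the whole-image index. At $P=0$ and large $k$, the estimator nearly doubles the MSE, and ends up nearly $\sqrt2$ times farther from the source than $X^*$. Posterior sampling doubles the MSE and has $\rho_\infty=0$.

**Non-Gaussian sources.** Suppose that the constraint in (1) uses the Gelbrich distance between patches, which is the index evaluated in [2]. The problem then involves only second moments. The results of this subsection and the next section therefore hold for every stationary source with the same spectra $S$ and $S_*$.

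## 4 A spectral perspective on the added detail

By Theorem 4, asymptotically all of the added detail lies in $W$, whose spectrum is confined to the zeros of a trigonometric polynomial. We can locate this spectrum when $d=1$.

Let $\Omega=[-\theta,\theta]$ with $0<\theta<\pi$, and let $S$ be continuous and positive. Since $\int_\Omega S/Q^2<\infty$, the response $Q$ has no zero in $\Omega$. Hence
$$W_t=\sum_{j=1}^nA_je^{i\omega_jt},\qquad \theta=\omega_0<\omega_1<\dots<\omega_n<\omega_{n+1}=2\pi-\theta,$$
with $\mathbb E|A_j|^2>0$. The zeros of $Q\ge0$ on the circle have even order, so $n\le k-1$. Fewer than $k$ random amplitudes thus supply all the randomness of an infinitely long restoration.

**Theorem 5 (The added detail is a frequency comb).** *Fix $P\in[0,P^*)$ and choose any patch-optimal estimator for each $k$. Then*
$$\sum_{j=0}^{n}\Big|\,\omega_{j+1}-\omega_j-\frac{2\pi}{k}\Big|\longrightarrow0\qquad(k\to\infty).$$

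So there are $(1-\theta/\pi)k+o(k)$ lines, and all but $o(k)$ gaps equal $(1+o(1))2\pi/k$. This is the line spacing of a pattern that repeats once per patch.

**Corollary 1 (Larger patches reveal the failure).** *With $a=1-P/P^*$, for every $\beta>1$,*
$$\liminf_{k\to\infty}\rho_{\lfloor\beta k\rfloor}(\hat X)^2\ \ge\ \Big(1+a^2-\frac{2a}{\sqrt\beta}\Big)D^*.$$

For $P=0$ and $\beta=4$ the right side is $D^*=(P^*)^2$. Judged on patches four times larger, an optimal estimator with perfect patch perception is asymptotically no better than $X^*$.

## 5 Numerical illustration

The case $k=2$, $P=0$, $S=1$, $\theta=\pi/2$ can be solved by hand. Take
$$Q(\omega)=\frac{1+\cos\omega}{\sqrt\pi},\qquad W_t=(-1)^tA,$$
where $A\sim\mathcal N(0,1/3)$ is independent of $X$. We have $\int_\Omega Q^{-2}=2/3$ and $\int_\Omega Q^{-2}\cos\omega=1/3$. So (4) has unit variance and zero lag-one covariance, and $\rho_2(\hat X)=0$. Also $\int Q=\int_\Omega Q^{-1}=1/\sqrt\pi$. The MSE is therefore $2-2/\sqrt\pi$, which is optimal by the last statement of Theorem 3.

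| Estimator | MSE | $\rho_2^2$ | $\rho_\infty^2$ |
|---|---|---|---|
| $X^*$ | 0.5 | 0.169 | 0.5 |
| Posterior sampling | 1 | 0 | 0 |
| Patch-optimal | 0.872 | 0 | 0.872 |

The parabolic lower bound is $0.669$. The optimal estimator puts a third of its energy into a one-dimensional checkerboard.

## 6 Conclusion

Measuring perception on large patches changes the optimal distortion only slightly, but can change the optimal estimators completely. They lose their diversity and, in Gaussian super-resolution, do not approach the source distribution. Our results concern exact optimizers. For large $k$ the estimators of [2] are nearly optimal for (1), so these defects buy only a small gain in MSE. We have not proved Theorem 2 for real-valued non-Gaussian sources at $P=0$, nor described the zero set of $Q$ when $d\ge2$.

## Appendix A. Background

**Existence and convergence.** Stationary laws with uniformly bounded second moments are tight, and both the MSE and $W_2$ are weakly lower semicontinuous. So the minima defining $\rho_\infty$ and $D_k$, $k<\infty$, are attained.

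Restricting a stationary coupling to $B$ gives $\rho_k\le\rho_\infty$. For the converse, extend an optimal plan on $B$ to a coupling of the whole fields, and move the origin to a uniformly chosen site of $B$. The marginals are unchanged, and the expected cost at the origin is $\rho_k^2$. A unit shift changes this coupling by at most $1/k$ in total variation. Its weak limit points are therefore stationary, and $\rho_\infty\le\liminf_k\rho_k$ (cf. [11]).

**Cited results.** We use the following facts.

- **(F1)** [13] If one marginal has a density, an optimal plan for $W_2$ is given by a map from that marginal.
- **(F2)** [14] Call $\mathcal M\subset\mathbb R^n\times\mathbb R^n$ *monotone* if $\langle x-x',y-y'\rangle\ge0$ for all $(x,y),(x',y')\in\mathcal M$. Every monotone set lies in a maximal one. A maximal monotone set is a closed Lipschitz image of $\mathbb R^n$, and its sections $\{y:(x,y)\in\mathcal M\}$ are convex.
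- **(F3)** [15, 2.10.25] If a subset of $\mathbb R^N\times\mathbb R^L$ has $\sigma$-finite $(N+M)$-dimensional Hausdorff measure, then its slice over almost every point of $\mathbb R^N$ has $\sigma$-finite $M$-dimensional Hausdorff measure.
- **(F4)** [16, Thm. 4.1.9] Let $u_k$ be subharmonic and locally uniformly bounded above on a domain. Either $u_k\to-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $u$. Along it, $\limsup_k\sup_Ku_k\le\sup_Ku$ for every compact $K$.
- **(F5)** [17] If the frequencies $\omega_j$ are $2\pi\delta$-separated modulo $2\pi$, then $\sum_{t=0}^{L-1}|\sum_jc_je^{i\omega_jt}|^2\ge(L-\delta^{-1})\sum_j|c_j|^2$.

## Appendix B. Proof of main results

### B.1 Proof of Theorem 1

For random vectors indexed by $B$, write $\|\xi\|^2=k^{-d}\,\mathbb E|\xi|^2$. Let $\hat X$ be patch-optimal, and let $V\sim p_{X_B}$ be optimally coupled with $\hat X_B$. Then $\|\hat X_B-V\|\le P$ and $\|V-X^*_B\|\ge P_k^*$. The triangle inequality gives the lower bound.

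Let $(X',X^*)$ be an optimal stationary coupling. For $P<P^*$ and $a=1-P/P^*$, the interpolation $aX'+(1-a)X^*$ of [2] has $\rho_\infty\le P$ and MSE $D^*+(P^*-P)^2$. For $P\ge P^*$, use $X^*$. Since $D_k\le D_\infty$ and $P_k^*\to P^*$, the displayed relations follow.

Next, suppose that $R>P$ and $\|\hat X_B-X^*_B\|\le R-P$. With $a=1-P/R$,
$$\begin{aligned}\|\hat X_B-aV-(1-a)X^*_B\|^2&=a\|\hat X_B-V\|^2+(1-a)\|\hat X_B-X^*_B\|^2-a(1-a)\|V-X^*_B\|^2\\&\le a(1-a)\big(R^2-(P_k^*)^2\big).\end{aligned}\tag{6}$$

If the lower bound is attained at some $P<P_k^*$, take $R=P_k^*$. Then $V=\tilde X_B$, where $\tilde X=(\hat X-(1-a)X^*)/a$. Also $\|V-X^*_B\|\le P+(R-P)=P_k^*$, so by (F1), $V$ is a function of $X^*_B$. By stationarity, $\tilde X_0$ is both a function of $X^*_B$ and a function of $X^*_{-B}$. These windows meet only at the origin, and their joint density is positive. Fubini's theorem gives $\tilde X_0=g(X^*_0)$ for some $g$, and stationarity extends this to all sites. ∎

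Taking $R=P^*$ in (6), we also obtain, for fixed $P<P^*$ and $a=1-P/P^*$,
$$\|\hat X_B-aV-(1-a)X^*_B\|\to0\qquad(k\to\infty). \tag{7}$$

### B.2 Proof of Theorem 2

We first show that a local set of configurations is monotone. This bounds its dimension, as for ordinary transport plans in [18]. A comparison of volume with boundary, in the style of [19], then gives uniqueness.

Call a stationary square-integrable field $(U_t,Z_t,V_t)_t$ *admissible* if $U$ has the law of $X^*$ and $V_0$ has the law of $X_B$. Its cost is
$$C=\mathbb E\big[\,|Z_0-U_0|^2+\lambda k^{-d}|Z_B-V_0|^2\,\big].$$

**Lemma 1.** *For some $\lambda\ge0$, the pair $(X^*,\hat X)$ extends to an admissible field of minimal cost.*

*Proof.* Mixtures of stationary couplings are stationary, and $W_2^2$ is convex under mixtures. So $s\mapsto D_k(\sqrt s)$ is finite, convex and non-increasing. It has a subgradient $-\lambda\le0$ at $s=P^2>0$. Hence $\hat X$ minimizes $\mathbb E|Z_0-X^*_0|^2+\lambda\rho_k(Z)^2$ over all stationary couplings $(X^*,Z)$.

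This quantity is a lower bound on $C$. It is attained by drawing the $V_t$ conditionally independently given $\hat X$, each from the optimal plan given $\hat X_{t+B}$. ∎

By stationarity,
$$C=\mathbb E\Big[|Z_0-U_0|^2+\lambda k^{-d}\sum_{s\in B}|Z_0-V_{-s}(s)|^2\Big].$$
Minimizing pointwise in $Z_0$ proves **(a)**.

Fix a finite $\Lambda$, and let $J$ be the set of $t$ for which $t+B$ meets $\Lambda$. These patches lie in $\Lambda\cup\partial\Lambda$. Choose $\ell$ so that $\Lambda\cup\partial\Lambda$ fits in a cube of side $\ell$. The *random grid* is $\tau+\ell\mathbb Z^d$, where $\tau$ is uniform on $\{0,\dots,\ell-1\}^d$ and independent of everything else. Translates of $\Lambda\cup\partial\Lambda$ by grid points are disjoint, and applying the same local operation in each of them preserves stationarity.

For $s\in\partial\Lambda$, put $T_s=\lambda k^{-d}\sum_{t\in J:\,s\in t+B}V_t(s-t)$. Define
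$$\xi=(U_\Lambda,Z_{\partial\Lambda}),\qquad\eta=(Z_\Lambda,T).$$

**Lemma 2.** *For every admissible field of minimal cost, the support of the law of $(\xi,\eta)$ is monotone.*

*Proof.* The cost terms that involve $(Z_\Lambda,V_J)$ add up to
$$|Z_\Lambda-U_\Lambda|^2+\lambda k^{-d}\sum_{t\in J}|Z_{t+B}-V_t|^2=f(\xi)+g(Z_\Lambda,V_J)-2\langle\xi,\eta\rangle$$
for some functions $f,g$. Take two independent copies of the field. Exchanging $(Z_\Lambda,V_J)$ between them changes their total cost by $2\langle\xi-\xi',\eta-\eta'\rangle$.

Make this exchange at every point of a common random grid at which the change is negative. The resulting pair is stationary and exchangeable. The fields $U,U'$ and the unordered pair $\{V_0,V'_0\}$ are unchanged, so both new fields are admissible. Each has cost
$$C+\ell^{-d}\,\mathbb E\min\{0,\langle\xi-\xi',\eta-\eta'\rangle\}.$$
By minimality the inner product is nonnegative almost surely. By continuity it is nonnegative for all pairs of points of the support. ∎

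**Lemma 3.** *Let $M=c|\partial\Lambda|$. For every admissible field of minimal cost, $Z_\Lambda$ lies almost surely in a set of Hausdorff dimension at most $M$ determined by $U_\Lambda$. It also lies almost surely in an affine subspace of dimension at most $M$ determined by $(U_\Lambda,Z_{\partial\Lambda})$.*

*Proof.* Let $N=c|\Lambda|$, and let $\mathcal M$ be a maximal monotone set containing the support in Lemma 2. By (F2) it is a Lipschitz image of $\mathbb R^{N+M}$. By (F3), its slice $\{U_\Lambda=u\}$ has dimension at most $M$ for almost every $u\in\mathbb R^N$. Since $U_\Lambda$ has a density, projecting this slice gives the first claim.

The section of $\mathcal M$ over $\xi=(u,z)$ is a convex subset of the slice. Its affine hull therefore has dimension at most $M$, which gives the second claim. ∎

As $X^*$ is a function of $Y$, the first claim proves **(c)**.

To prove **(b)**, let $p$ be the probability that the conditional law of $Z_\Lambda$ given $\xi$ is not a point mass. At each point of the random grid, independently resample the translate of $(Z_\Lambda,V_J)$ from its conditional law given the translate of $\xi$. The law of each local tuple $(\xi,Z_\Lambda,V_J)$ is preserved. So the new field $(U,\tilde Z,\tilde V)$ is admissible and also has minimal cost.

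Let $\Lambda'$ be a cube of side $n$. Condition on the grid, on $U$, and on all values of $\tilde Z$ outside the resampled blocks contained in $\Lambda'$. These blocks are then independent. The rank of the conditional covariance of $\tilde Z_{\Lambda'}$ is thus at least the number of blocks with a non-degenerate law. By Lemma 3, applied to the new field and $\Lambda'$, the rank is at most $c|\partial\Lambda'|$. Taking expectations gives, for large $n$,
$$p\,(\lfloor n/\ell\rfloor-1)^d\le c|\partial\Lambda'|=O(n^{d-1}).$$
Hence $p=0$.

Finally, consider a finite alphabet. Take two independent copies of $(U,Z)=(X^*,\hat X)$. At each point of the random grid, exchange $Z_\Lambda$ if the two frames agree and $\langle U_\Lambda-U'_\Lambda,Z_\Lambda-Z'_\Lambda\rangle<0$. Every patch is either unchanged or exchanged whole, so the patch law is preserved.

As in Lemma 2, the support of $(U_\Lambda,Z_\Lambda)$ given each frame value is therefore monotone. If $u$ and $u'$ are both paired in this support with two distinct values $z$ and $z'$, then $\langle u-u',z-z'\rangle=0$. The ambiguous values of $U_\Lambda$ thus lie in finitely many hyperplanes, which have probability zero. This proves (b), and gives $H(\hat X_\Lambda|Y)\le H(\hat X_{\partial\Lambda})\le|\partial\Lambda|\log|\mathcal A|$. ∎

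### B.3 The Gaussian setting

**Proof of Theorem 3.** Subtracting a nonzero mean lowers the MSE and does not increase $\rho_k$. We may therefore restrict attention to zero-mean stationary couplings $(X^*,Z)$.

The patch covariance of $Z$ is determined by $R(Z)=(\mathbb EZ_tZ_0^T)_{t\in B-B}$, which belongs to the vector space of $k$-filters. In the Frobenius inner product, $\langle A,R(Z)\rangle=\mathbb E\langle Z_0,(A*Z)_0\rangle$.

Let $\mathcal F$ be the set of $R(Z)$ whose normalized patch Gelbrich distance from $X$ is at most $P$. It is convex and contains $R(X)$. Replacing $(X^*,Z)$ by the Gaussian field with the same covariances preserves the MSE and turns $\rho_k$ into this distance. Hence
$$\delta:=D_k(P)-D^*=\min\{\mathbb E|Z_0-X^*_0|^2:R(Z)\in\mathcal F\},$$
and every patch-optimal estimator attains this minimum.

The set of pairs $(R(Z),s)$ with $s\ge\mathbb E|Z_0-X_0^*|^2$ is convex, by taking mixtures. It is disjoint from $\mathcal F\times(-\infty,\delta)$. Separating the two sets gives $(A,\gamma)\ne0$ with $\gamma\ge0$ and
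$$\langle A,R(Z)\rangle+\gamma\,\mathbb E|Z_0-X^*_0|^2\ \ge\ \langle A,R'\rangle+\gamma\delta\qquad\text{for all }Z\text{ and all }R'\in\mathcal F. \tag{8}$$

Scaling $Z$ shows that $\langle A+\gamma I,R(Z)\rangle\ge0$ for all $Z$. Taking $Z_t=\mathrm{Re}(ve^{i(t\cdot\omega+\phi)})$, with an independent uniform phase $\phi$, gives $A(\omega)+\gamma I\succeq0$. If $\gamma=0$, then $Z=0$ and $R'=R(X)$ give $\int\mathrm{Tr}\{AS\}\le0$. This forces $A=0$, a contradiction. So we may take $\gamma=1$ and put $Q=I+A$.

Let $\hat X$ be patch-optimal. By (8) with $R'=R(\hat X)$, it minimizes
$$\mathbb E\langle Z_0,(Q*Z)_0\rangle-2\,\mathbb E\langle Z_0,X^*_0\rangle$$
without constraints. Differentiating in the direction $Q*\hat X-X^*$ gives $Q*\hat X=X^*$.

If $\det Q\equiv0$, some nonzero row vector of trigonometric polynomials annihilates $Q$, and hence annihilates $X^*$. This contradicts local non-degeneracy. So $\mathcal N=\{\det Q=0\}$ is a null set. Letting $W$ be the part of $\hat X$ with frequencies in $\mathcal N$ gives (4).

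For $\omega\notin\mathcal N$, let $\Pi(\omega)$ project onto the orthogonal complement of the range of $Q^{-1}S_*$. Put $\Pi=I$ on $\mathcal N$. Filtering by $\Pi$ is a contraction, so every stationary coupling of $\hat X$ with $X'\sim X$ satisfies
$$\mathbb E|X'_0-\hat X_0|^2\ge\mathbb E|W_0|^2+\int\mathrm{Tr}\{\Pi S\}.$$
Since $\Pi$ has rank $c-r$ off $\mathcal N$, this gives (5).

Finally, let $\rho_k(Z)=0$, and let $Q'$ be any filter in the stated class. Then
$$2\,\mathbb E\langle Z_0,X^*_0\rangle\le\langle Q',R(Z)\rangle+\int\mathrm{Tr}\{Q'^{-1}S_*\}=\int\mathrm{Tr}\{Q'S+Q'^{-1}S_*\},$$
with equality when $Q'*Z=X^*$. The MSE of $Z$ is $2\,\mathbb E|X_0|^2-2\,\mathbb E\langle Z_0,X_0^*\rangle$, so the formula for $D_k(0)$ follows. ∎

For later use, take $Z=\hat X$ and $R'=R(X)$ in (8). This gives
$$\int\mathrm{Tr}\{QS\}\le\mathbb E|X_0|^2+\mathbb E\langle\hat X_0,X^*_0-\hat X_0\rangle\le\tfrac54\,\mathbb E|X_0|^2. \tag{9}$$

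**The bicubic example.** Let $s$ be the power-law spectrum and $h$ the response of the blur. Suppose that a finite linear combination of the pixels of $X^*$ vanishes, and let $v\not\equiv0$ be its response. The same combination of the pixels of $X$ is then uncorrelated with $Y$. This means that
$$\sum_\sigma(v\bar hs)(\omega+\sigma)=0\quad\text{a.e.},$$
where $\sigma$ ranges over the $m^2$ aliasing shifts.

The terms with $\sigma\ne0$ are analytic near $\omega=0$, so $v\bar hs$ is too. Let $q$ be the lowest-order homogeneous part of $v\bar h$. Then $q(\omega)|\omega|^{-\alpha}$ must be a polynomial. Its degree forces $\alpha=1$. But $|\omega|$ is not a rational function on $\mathbb R^2$, a contradiction.

**Proof of Theorem 4.** The spectral measure of $\hat X$ has density $1_\Omega S/Q^2$ and a singular part of mass $\mathbb EW_0^2$. Since $Q\ge0$, inequality (3) gives
$$\rho_\infty(\hat X)^2\ge\int_\Gamma S+\int_\Omega S\,(1-1/Q)^2+\mathbb EW_0^2. \tag{10}$$
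By (4), the right side equals $D^*+\mathbb E|\hat X_0-X^*_0|^2=D_k(P)$. Together with (2), this gives equality. For $P<P_k^*$, Theorem 1 gives $D_k(P)>D^*=\rho_\infty(X^*)^2$.

The last two terms of (10) add up to at most $(P^*-P)_+^2$. It remains to show that $\liminf_k\mathbb EW_0^2\ge(P^*-P)^2=a^2D^*$ when $P<P^*$.

Fix a real finite filter $\varphi$ with $|\varphi(\omega)|\le1$. Apply it to (7), keeping the sites at which its support fits inside $B$. These are a fraction $1-o(1)$ of $B$, so
$$\|(\varphi*\hat X)_0\|_{L^2}\ge a\Big(\int|\varphi|^2S\Big)^{1/2}-\Big(\int_\Omega|\varphi|^2S\Big)^{1/2}-o(1).$$
The square of the left side is at most $\mathbb EW_0^2+\sup_\Omega|\varphi|^2\,\mathbb E\hat X_0^2$, and $\mathbb E\hat X_0^2$ is bounded in $k$.

Let $k\to\infty$. Then let $\varphi$ converge uniformly, through Fejér means, to a continuous even function $0\le\psi\le1$ that vanishes on $\Omega$. This gives $\liminf_k\mathbb EW_0^2\ge a^2\int\psi^2S$. Finally let $\psi\uparrow1_\Gamma$. ∎

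### B.4 The frequency comb

Here $|\cdot|$ applied to a subset of the circle denotes arc length, and $a=1-P/P^*>0$.

**Proof of Theorem 5.** Put $x_j=\omega_{j+1}-\omega_j-2\pi/k$. Since $\sum|x_j|=2\sum(x_j)_+-\sum x_j$, it suffices to prove
$$\sum_j(x_j)_+\to0\qquad\text{and}\qquad n\le\frac{k|\Gamma|}{2\pi}+o(k). \tag{11}$$

*Step 1: there are few long gaps.* We use a discrete form of Ingham's window [20]. For $0\le t<k$, let
$$f_t=\sqrt{2/k}\,\sin\frac{\pi t}{k},\qquad g_t=\sqrt{2/k}\,\cos\frac{\pi(t+1/2)}{k}.$$
These are unit vectors for $k\ge2$. With $f_k=0$, they satisfy $f_{t+1}-f_t=2\sin(\pi/2k)\,g_t$. Writing $\hat f(\omega)=\sum_tf_te^{it\omega}$, and likewise for $g$, we get
$$|\hat g(\omega)|=\frac{|\sin(\omega/2)|}{\sin(\pi/2k)}\,|\hat f(\omega)|. \tag{12}$$
Both $|\hat f|^2$ and $|\hat g|^2$ are approximate identities, since they have mass one and their first Fourier coefficients tend to one.

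Fix $\varepsilon>0$. Let $G\subset\Gamma$ be the set of frequencies at distance at least $(1+\varepsilon)\pi/k$ from $\Omega\cup\{\omega_1,\dots,\omega_n\}$. For $w\in\{f,g\}$, define a seminorm on random vectors indexed by $B$:
$$N_w(\xi)^2=\int_G\mathbb E\Big|\sum_tw_t\xi_te^{-it\omega}\Big|^2 .$$
Parseval's identity gives $N_w(\xi)^2\le2\|\xi\|^2$. For a patch of a stationary field with spectral measure $\nu$, the integrand is $\int|\hat w(\omega'-\omega)|^2d\nu(\omega')$.

Hence $N_w(V)^2=\int_GS+o(1)$ and $N_w(X^*_B)=o(1)$. By (7), for both windows,
$$N_w(\hat X_B)=a\Big(\int_GS\Big)^{1/2}+o(1).$$
On the other hand, the spectrum of $\hat X$ lies in $\Omega\cup\{\omega_1,\dots,\omega_n\}$. So (12) and the definition of $G$ give
$$N_g(\hat X_B)\ge(1+\varepsilon-o(1))\,N_f(\hat X_B).$$
It follows that $\int_GS\to0$, and so $|G|\to0$.

There are at most $k$ gaps, so $\sum_j(x_j)_+\le|G|+2\pi\varepsilon$. Since $\varepsilon$ is arbitrary, the first half of (11) follows. In particular, every arc $I\subset\Gamma$ contains at least $k|I|/2\pi-o(k)$ lines.

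*Step 2: there are no surplus lines.* This is an equidistribution argument of Jentzsch–Szegő type (cf. [21]). Identify frequencies with points $z=e^{i\omega}$. Regard $Q$ as a Laurent polynomial, and put $u_k=k^{-1}\log|Q|$ on $\mathbb C\setminus\{0\}$.

Since $Q\ge0$ on the circle and $\min S>0$, the bound (9) shows that the coefficients of $Q$ are bounded uniformly in $k$. Thus
$$u_k(z)\le\big|\log|z|\big|+o(1).$$
For each closed arc $K\subset\Omega$ of positive length, $\int_KS/Q^2\le\mathbb E\hat X_0^2$ is bounded. Thus $\liminf_k\sup_Ku_k\ge0$.

By (F4), every subsequence has a further subsequence converging to a subharmonic $u\le|\log|z||$, with $\sup_Ku\ge0$ for all such $K$. Shrink $K$ to the endpoint $\zeta=e^{i\theta}$. Upper semicontinuity gives $u(\zeta)\ge0$.

The measure $\Delta u/2\pi$ is the limit of $1/k$ times the counting measure of the zeros of $Q$. Each line is a zero of order at least two. By Step 1, this measure dominates $d\omega/\pi$ on $\Gamma$. The corresponding measure for $|\log|z||$ is $d\omega/\pi$ on the unit circle. Therefore
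$$h=\big|\log|z|\big|-u\ \ge\ 0$$
is superharmonic on the connected set $\mathbb C\setminus(\{0\}\cup\Omega)$.

Suppose that $h\not\equiv0$ on this set, so that $h>0$ there. Take a small sector with vertex $\zeta$, opening $3\pi/2$ and axis in the tangent direction $i\zeta$. Its closure meets $\Omega$ only at $\zeta$. The function
$$b(z)=\mathrm{Re}\Big[\Big(\frac{z-\zeta}{i\zeta}\Big)^{2/3}\Big]$$
is positive and harmonic in the sector, and vanishes on its straight sides. On the outer arc, $h$ has a positive minimum. By the minimum principle, $h\ge\kappa b$ in the sector for some $\kappa>0$.

The mean of $h$ over a circle of small radius $r$ about $\zeta$ is therefore at least $\kappa'r^{2/3}$, with $\kappa'>0$. The sub-mean inequality for $u$ now gives
$$0\le u(\zeta)\le2r-\kappa'r^{2/3},$$
which fails for small $r$.

So $u=|\log|z||$ almost everywhere, and the normalized zero counting measures converge to $d\omega/\pi$ on the circle. Applying this to the compact arc $\bar\Gamma$ gives $\limsup 2n/k\le|\Gamma|/\pi$. This is the second half of (11). ∎

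**Proof of Corollary 1.** Let $L=\lfloor\beta k\rfloor$. Restrict all fields to $\{0,\dots,L-1\}$, and normalize norms by $L$. Let $V$ be a source patch of this length, optimally coupled with $\hat X$, and let $\Sigma$ be its covariance. Let $\Pi$ project onto the span of the vectors $(e^{i\omega_jt})_t$, so that $\Pi W=W$.

By Theorem 4, and since $W$ is uncorrelated with $X^*$,
$$\begin{aligned}\rho_L(\hat X)^2&=\|X^*-V\|^2+\|W\|^2-2\langle W,\Pi V\rangle+o(1)\\&\ge(1+a^2)D^*-2a\sqrt{D^*\,\mathrm{Tr}\{\Pi\Sigma\}/L}-o(1).\end{aligned}$$
It remains to show that $\mathrm{Tr}\{\Pi\Sigma\}=kD^*+o(k)$.

Choose $\varepsilon>0$ with $\beta(1-\varepsilon)>1$. By Theorem 5, deleting $o(k)$ lines leaves a set that is $(1-\varepsilon)2\pi/k$-separated. Since $S$ is bounded, this changes the trace by $o(k)$. Let $F$ be the matrix whose columns are the remaining sinusoids, scaled to unit length. By (F5), $(F^*F)^{-1}$ is bounded uniformly for large $k$.

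Write $\Sigma F=F\,\mathrm{diag}(S(\omega_j))+E$. By Bessel's inequality, the squared norm of column $j$ of $E$ is at most the Fejér mean of $|S-S(\omega_j)|^2$ at $\omega_j$. This tends to zero uniformly in $j$, because $S$ is continuous. Hence
$$\mathrm{Tr}\{(F^*F)^{-1}F^*\Sigma F\}=\sum_jS(\omega_j)+o(k)=k\int_\Gamma S+o(k).$$
The last step is the convergence of Riemann sums, which follows from Theorem 5. ∎
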